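# The Likelihood Root and Its Modifications in Log-Concave Exponential Families with More Parameters than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the likelihood root $r$ and the modified likelihood root $r^\star$ with the exact conditional test for a canonical component of a $p$-parameter linear exponential family. The data are $n$ independent copies of a sufficient statistic having a log-concave density on $\mathbb R^p$; no other condition is placed on the model. For $p\le n^{2-\delta}$ and large $n$, the normal approximations to $r$ and $r^\star$ have errors $O\{(p/n)^{1/2}\}$ and $O(p/n^{3/2})$, with constants depending only on $\delta>0$. Hence $r^\star$ is valid whenever $p=o(n^{3/2})$. We also construct a location and scale adjustment of $r$ with error $O(p^{1/2}/n^{3/2})$, which is valid throughout the range $p\le n^{2-\delta}$. An example shows that $r$ can fail at $p\asymp n$, that $r^\star$ can fail at $p\asymp n^{3/2}$, and that no location and scale depending only on the conditioning statistic can improve the last rate conditionally.

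## 1. Introduction

In a linear exponential family, nuisance parameters can be eliminated exactly by conditioning, but the resulting $p$-value is rarely available in closed form. The modified likelihood root of Barndorff-Nielsen (1986) approximates it using two fits of the model. When the number of parameters $p$ is fixed, the error is $O(n^{-3/2})$. The approximation is most needed when there are many nuisance parameters, so it is important to know how the error depends on $p$.

Let $\theta=(\psi,\lambda)$ with $\psi$ scalar, and let $l_{\rm p}$ be the profile log-likelihood. For testing $\psi=\psi_0$, put
$$
r=\operatorname{sign}(\hat\psi-\psi_0)\big[2\{l_{\rm p}(\hat\psi)-l_{\rm p}(\psi_0)\}\big]^{1/2},\qquad r^\star=r+\frac1r\log\frac qr ,
$$
where $q$ is given in §2.1. Extending Cakmak et al. (1998), Tang and Reid (2022) showed that for fixed $p$ the statistic $r^\star$ is a location and scale adjustment of $r$, up to $O_p(n^{-3/2})$. For growing $p$ they bounded the leading terms and assumed the others to be smaller, obtaining agreement of $r$ and $r^\star$ when $p=o(n^{1/2})$. This leaves two questions. How large can $p$ be before $r^\star$ ceases to be standard normal? And is a location and scale adjustment still the right correction after that point?

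We answer both questions for independent, identically distributed observations from a log-concave family. For $p\le n^{2-\delta}$, the errors in the normal approximation to the conditional null distribution are bounded as follows; $r^\dagger$ is the adjustment constructed in §5.

| Statistic | Order of error | Asymptotically standard normal if |
|---|---|---|
| $r$ | $(p/n)^{1/2}$ | $p=o(n)$ |
| $r^\star$ | $p/n^{3/2}$ | $p=o(n^{3/2})$ |
| $r^\dagger=(r-r_0)/\sigma$ | $p^{1/2}/n^{3/2}$ | $p\le n^{2-\delta}$ |

Each bound comes from a comparison with the exact $p$-value that holds for every sample, including those in the extreme tails. The density need not be smooth, and the parameter need not lie in a compact set. Here $n$ counts $p$-dimensional observations. Discrete models, regression without replication and the location-scale family are not covered.

The closest result on $r^\star$ is that of Sartori (2003). For $p$ independent, comparable strata of size $n$, he found $r$ to be valid if $p=o(n)$ and $r^\star$ if $p=o(n^3)$; his analysis relies on the stratified structure. Tang and Reid (2020) bounded the adjustments in $r^\star$ for unstratified models, and Tang and Reid (2021) treated saddlepoint approximations for $p$ below $n^{1/2}$. Katsevich (2025) bounded the saddlepoint error by $O(p^2/n)$ for a class containing the log-concave densities, and showed that it is nearly constant near the mean when $p^2/n\to0$. Katsevich and Katsevich (2026) expanded real Laplace integrals for $p$ nearly as large as $n$. Uniformity in the tails under log-concavity, in fixed dimension, is treated by Jensen (1995). Standardizing $r$ by simulated moments was proposed by DiCiccio, Martin and Stern (2001) and studied in stratified models by Bellio et al. (2023).

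When $p>n$ the saddlepoint error itself need not be small. The conditional test, however, depends only on how that error varies along a line. Our main technical result, Theorem 2.2, therefore bounds its derivative, to every order of the expansion. The proof uses the dimension-free Poincaré inequality conjectured by Kannan, Lovász and Simonovits, which Bizeul, Klartag and Lehec (2026) proved using a criterion of Song and Zhang.

Background and assumptions are in §2. We bound the two adjustments in $r^\star$ in §3, establish its accuracy in §4, and construct $r^\dagger$ in §5. The example is in §6, and the proof of Theorem 2.2 is in §7.

### 1.1. Notation

We write $j$ for the observed information and $j_{\rm p}=-l_{\rm p}''(\hat\psi)$. As in Tang and Reid (2022),
$$
\kappa_k=\frac{l_{\rm p}^{(k)}(\hat\psi)}{j_{\rm p}^{k/2}},\qquad \gamma_k=\frac{d^k}{d\psi^k}\log\det j_{\lambda\lambda}(\psi,\hat\lambda_\psi)\Big|_{\psi=\hat\psi}.
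$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|Y\|_d=(E|Y|^d)^{1/d}$. The one-sided derivative in direction $a$ is $\partial_a$, and $A_+$ is the positive part of a symmetric matrix $A$. A distribution is isotropic if it has mean zero and covariance $I$. The standard normal density and distribution function are $\phi$ and $\Phi$. Throughout,
$$
\varepsilon=p^{1/2}/n .
$$
The positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $\delta$ and on the order of an expansion, derivative or norm. They do not depend on $n$, $p$, the model or the data unless we say so.

## 2. Background and Assumptions

**Assumption 1.** The observations $y_1,\dots,y_n\in\mathbb R^p$ are independent, with density $\exp\{\theta^\top y-K(\theta)\}f(y)$, where $f$ is a log-concave probability density. The parameter space is $\Theta=\{\theta:K(\theta)<\infty\}$.

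**Assumption 2.** For a fixed $\delta\in(0,1]$ we have $p\le n^{2-\delta}$ and $n\ge n_0$, where $n_0$ is a sufficiently large constant in the sense of §1.1.

Assumption 1 covers replicated exponential regression with the canonical link, and exponential tilts of uniform or normal distributions restricted to convex sets. It also covers centred Gaussian graphical models on $k$ variables, with $n$ counting blocks of $k+1$ observations, because the Wishart density of such a block is log-concave.

### 2.1. Linear Exponential Family

An integrable log-concave function decays exponentially, so $\Theta$ is open. The map $\nabla K$ is then a diffeomorphism from $\Theta$ onto the interior $\mathcal M$ of the support of $f$. We write $\theta(x)$ for its inverse and set
$$
\Sigma_\theta=\nabla^2K(\theta),\qquad |a|_x^2=a^\top\Sigma_{\theta(x)}^{-1}a .
$$
Partition the sample mean as $(u,v)\in\mathcal M$, conformably with $(\psi,\lambda)$. Let $\psi_0$ be the first coordinate of some point of $\Theta$. The conditional distribution of $u$ given $v$ is free of $\lambda$, and the exact conditional test is based on
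$$
z=\Phi^{-1}\{\Pr\nolimits_{\psi_0}(U\le u\mid V=v)\}.
$$
Under the null hypothesis, $z$ is exactly standard normal given $v$.

In this model $q=t\rho$, where
$$
t=(\hat\psi-\psi_0)j_{\rm p}^{1/2},\qquad \rho=\big\{\det j_{\lambda\lambda}(\hat\theta)/\det j_{\lambda\lambda}(\hat\theta_{\psi_0})\big\}^{1/2}.
$$
The decomposition of Pierce and Peters (1992) is $r^\star=r+r_{np}+r_{inf}$, with $r_{np}=r^{-1}\log\rho$ and $r_{inf}=r^{-1}\log(t/r)$. Both terms are defined by continuity at $r=0$.

### 2.2. Log-Concave Distributions

We use the following results for a log-concave random vector $Y$.

**(F1)** Linear images and convolutions of log-concave distributions are log-concave, and $\|Y\|_d\le Cd\|Y\|_2$ for $d\ge2$. These are results of Prékopa and Borell; see Brazitikos et al. (2014).

**(F2)** There is an absolute constant $C_P\ge 2$ such that, for locally Lipschitz $\varphi$,
$$
\operatorname{var}\varphi(Y)\le C_P\|\operatorname{cov}Y\|\,E|\nabla\varphi(Y)|^2
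$$
(Bizeul, Klartag and Lehec, 2026, Theorem 1.1). A standard consequence (Milman, 2009) is
$$
\|\varphi(Y)-E\varphi(Y)\|_d\le Cd\,\|\operatorname{cov}Y\|^{1/2}\,\|\nabla\varphi(Y)\|_d,\qquad d\ge2 .
$$

**(F3)** If the density of $Y$ is a log-concave function times $e^{-|y|^2/2}$, then $\operatorname{var}\varphi(Y)\le E|\nabla\varphi(Y)|^2$ (Brascamp and Lieb, 1976).

**(F4)** An isotropic log-concave density $g$ on $\mathbb R^p$ satisfies $|\log g(y)-\log g(0)|\le Cp|y|$ for $|y|\le c$ (Lovász and Vempala, 2007, §5).

### 2.3. The Saddlepoint Series

Let $f_n$ be the density of the sample mean when $\theta=0$. For $x\in\mathcal M$, evaluate $\Sigma$ and the cumulant tensors $K_k=\nabla^kK$ at $\theta(x)$, and put
$$
F_0(x)=\theta(x)^\top x-K\{\theta(x)\},\qquad F_1(x)=\tfrac12\log\det\Sigma .
$$
Define $F_2,F_3,\dots$ by the identity of formal series
$$
\sum_{l\ge2}n^{1-l}F_l(x)=-\log E\exp\Big\{\sum_{k\ge3}\frac{n^{1-k/2}}{k!}K_k[({\rm i}Z)^{\otimes k}]\Big\},\qquad Z\sim N(0,\Sigma^{-1}). \tag{2.1}
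$$
The remainder of order $m$ is
$$
D_m=\log f_n+\sum_{l=0}^m n^{1-l}F_l .
$$
For fixed $f$ and $p$, the classical saddlepoint expansion states that
$$
D_m(x)=\tfrac p2\log(n/2\pi)+O_f(n^{-m}),\qquad m\ge1, \tag{2.2}
$$
locally uniformly in $x$, with a constant depending on $f$ (Barndorff-Nielsen and Cox, 1979; Jensen, 1995). It applies because log-concave densities are bounded. We use it only to identify coefficients.

The next two results are proved in §7.

**Lemma 2.1.** *Under Assumption 1, for $l\ge1$ and $k\ge1$, and also for $l=0$ and $k\ge2$,*
$$
\big|\nabla^kF_l(x)[a_1,\dots,a_k]\big|\le Cp^{l/2}|a_1|_x\cdots|a_k|_x\qquad(x\in\mathcal M).
$$

**Theorem 2.2.** *Fix $m\ge0$. Under Assumptions 1 and 2, $D_m$ is locally Lipschitz on $\mathcal M$, and*
$$
|\partial_aD_m(x)|\le Cn\,\varepsilon^{m+1}|a|_x\qquad(x\in\mathcal M,\ a\in\mathbb R^p).
$$

## 3. Expansions of $r_{inf}$ and $r_{np}$

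Fix $v$ and $\psi_0$, and regard all quantities as functions on the line $\{u:(u,v)\in\mathcal M\}$. The constrained estimate depends only on $v$, and equals $\theta(u_0,v)$ for some $u_0$. Let $J(u)$ be $F_0(u,v)-\psi_0u$ minus its value at $u_0$. Then
$$
r^2=2nJ,\qquad J'=\hat\psi-\psi_0,\qquad J''=(\Sigma^{-1})_{11}=n/j_{\rm p}.
$$
The function $F_0$ is lower semicontinuous and is infinite off $\mathcal M$, since hyperplanes carry no mass. Together with convexity, this shows that $J\to\infty$ at both ends of the line. Hence $w=r/n^{1/2}$ is a smooth increasing coordinate with range $\mathbb R$.

Put $\omega=\frac12\log J''$ and $\chi=\log(t/r)$. Let $\ell$ be arc length from $u_0$, defined by $d\ell=e^{\omega}du$. Since $\frac12\log\det\Sigma_{\lambda\lambda}=F_1+\omega$,
$$
Q(w):=\log(q/r)=\chi(w)+(F_1+\omega)(w)-(F_1+\omega)(0). \tag{3.1}
$$

**Lemma 3.1.** *Under Assumption 1, $d\ell/dw=e^{-\chi}\le C(1+|w|)$. For $k,l\ge1$, derivatives with respect to $w$ satisfy*
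$$
|\chi^{(k)}|+|\omega^{(k)}|\le C(1+|w|)^k,\qquad |F_l^{(k)}|\le Cp^{l/2}(1+|w|)^k .
$$

*Proof.* Write $\partial=d/d\ell$. Lemma 2.1 and the chain rule give
$$
|\partial^k\omega|\le C,\qquad|\partial^kF_l|\le Cp^{l/2}\qquad(k,l\ge1). \tag{3.2}
$$
Let $b=t/n^{1/2}=J'e^{-\omega}$. Then $b=0$ at $\ell=0$, and
$$
\partial b=1-b\,\partial\omega,\qquad \partial(w^2/2)=b .
$$
In particular, $d\ell/dw=w/b=e^{-\chi}$.

For $|\ell|\le c$, the functions $b/\ell$ and $w/\ell$ are close to $1$ and have bounded derivatives of every order. The claims follow there from (3.2).

We have $\partial b\ge1/2$ whenever $|b|$ is below a small constant. Thus $|b|$ and $|w|$ are bounded away from zero for $|\ell|\ge c$. In that region $1/b$ and $\partial\log|b|=1/b-\partial\omega$ are bounded, as are their derivatives in $\ell$. Repeated application of $d/dw=(w/b)\partial$ completes the proof. ∎

Set $P(w)=Q(w)/w$, so that
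$$
r^\star=r+n^{-1/2}P(w).
$$
Use $P(w)=\int_0^1Q'(sw)\,ds$ for $|w|\le1$, and differentiate the quotient for $|w|>1$. Lemma 3.1 gives
$$
|P|+|P''|\le Cp^{1/2}(1+|w|),\qquad|P'|\le Cp^{1/2}. \tag{3.3}
$$

**Theorem 3.2.** *Under Assumption 1, for all $n$ and $p$ and every sample,*
$$
|r^\star-r|\le C(p/n)^{1/2}(1+|r|/n^{1/2}).
$$
*If $|r|\le cn^{1/2}$, then*
$$
r_{inf}=-\frac{\kappa_3}6+\Big(\frac{\kappa_4}{24}+\frac{\kappa_3^2}{18}\Big)r+O\Big(\frac{r^2}{n^{3/2}}\Big),
$$
$$
r_{np}=\frac{\gamma_1}{2j_{\rm p}^{1/2}}-\Big(\frac{\kappa_3\gamma_1}{12j_{\rm p}^{1/2}}+\frac{\gamma_2}{4j_{\rm p}}\Big)r+O\Big(\frac{p^{1/2}r^2}{n^{3/2}}\Big).
$$

*Proof.* The first claim follows from (3.3). For the others, fix the data and vary $\psi_0$, noting that $\omega$ does not depend on $\psi_0$. Let $\omega_s$ be the value of $\omega$ at arc length $s$ before $u$, minus its value at $u$. Then
$$
\frac t{n^{1/2}}=\int_0^\ell e^{\omega_s}ds,\qquad \frac{w^2}2=\int_0^\ell e^{\omega_s}\int_0^se^{-\omega_{s'}}ds'\,ds .
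$$
By (3.2), for $|w|\le c$ the functions $\log(t/r)$ and $\log\rho$ have third derivatives in $w$ of orders $1$ and $p^{1/2}$, respectively. Taylor's theorem gives the remainders. The coefficients follow by series reversion from
$$
r^2=t^2\Big(1+\frac{\kappa_3t}3-\frac{\kappa_4t^2}{12}+\cdots\Big),\qquad 2\log\rho=\frac{\gamma_1t}{j_{\rm p}^{1/2}}-\frac{\gamma_2t^2}{2j_{\rm p}}+\cdots.\qquad∎
$$

*Remark 1.* The coefficients are those of Tang and Reid (2022), with the sign of the $\gamma_2$ term taken from their proof. The uniform remainders are new. The bound $\gamma_1/j_{\rm p}^{1/2}=O\{(p/n)^{1/2}\}$ is in substance an observation of Eldan and Klartag (2011), who controlled the gradient of $\log\det\Sigma_\theta$ by a thin-shell inequality.

## 4. $r^\star$ in High Dimensions

We first show how a bound on a logarithmic derivative controls normal scores.

**Lemma 4.1.** *Let $G$ be a distribution function with density proportional to $\phi(x)\exp\{e(x)\}$, where $e$ is locally Lipschitz. Suppose that $|e'|\le h/2$ almost everywhere, for a positive $C^2$ function $h$ satisfying*
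$$
xh'(x)\ge0,\qquad|h'|\le1/4,\qquad|h''|\le h/8 .
$$
*Then $|\Phi^{-1}\{G(x)\}-x|\le h(x)$ for all $x$, and $\sup_x|G(x)-\Phi(x)|\le Ch(0)$.*

*Proof.* The distribution function $\Phi\{x+h(x)\}$ has a density with logarithmic derivative
$$
-x-\{h+xh'+hh'-h''/(1+h')\}\le-x-h/2\le-x+e' .
$$
The ratio of the density of $G$ to this density is therefore nondecreasing, so $G(x)\le\Phi\{x+h(x)\}$. Reflection gives $G(x)\ge\Phi\{x-h(x)\}$.

For the last claim we may assume $h(0)\le1$. The conditions imply $h(x)\le h(0)e^{|x|}$ and $h(x)\le1+|x|/4$. The mean value theorem now gives the result. ∎

Since $du/dw=e^{-\omega-\chi}$, the conditional null density of $r$ given $v$ is proportional to
$$
\exp\{-r^2/2-Q(w)+D_1(w)\}. \tag{4.1}
$$
Theorem 2.2 and Lemma 3.1 show that, almost everywhere,
$$
|dD_m/dw|\le Cn\varepsilon^{m+1}(1+|w|). \tag{4.2}
$$

**Theorem 4.2.** *Under Assumptions 1 and 2, $r^\star$ is strictly increasing in $u$ for fixed $v$. For every sample and every $\psi_0$,*
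$$
|z-r|\le C\Big(\frac pn\Big)^{1/2}\Big(1+\frac{|r|}{n^{1/2}}\Big),\qquad
|z-r^\star|\le C\frac p{n^{3/2}}\Big(1+\frac{|r^\star|}{n^{1/2}}\Big).
$$
*The null distribution functions of $r$ and $r^\star$ differ from $\Phi$ by at most $C(p/n)^{1/2}$ and $Cp/n^{3/2}$, respectively, both conditionally on $v$ and unconditionally.*

*Proof.* For $r$, use (4.1), (4.2) and Lemma 3.1, and apply Lemma 4.1 with $h(x)=C(p/n)^{1/2}(1+x^2/n)^{1/2}$.

By (3.3), $dr^\star/dr=1+P'/n=1+O(\varepsilon)$. Thus $r^\star$ is an increasing function of $r$ with range $\mathbb R$, and $1+|w|\le2(1+|r^\star|/n^{1/2})$. Moreover,
$$
r^{\star2}/2=r^2/2+Q+P^2/(2n).
$$
The conditional density of $r^\star$ is therefore proportional to $\phi\exp(e)$, where
$$
e=D_1+\frac{P^2}{2n}-\log\Big(1+\frac{P'}n\Big). \tag{4.3}
$$
By (3.3) and (4.2), $|de/dw|\le C(p/n)(1+|w|)$. Also $dw/dr^\star\le2n^{-1/2}$. Lemma 4.1 applies with
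$$
h(x)=Cpn^{-3/2}(1+x^2/n)^{1/2},
$$
since $|h'|\le C\varepsilon^2$ and $|h''|\le h/n$. Averaging over $v$ gives the unconditional bounds. ∎

*Remark 2.* The comparison controls relative errors. If $p\le n^{3/2}$ and $|r^\star|\le n^{1/2}$, the ratio of $\Phi(-r^\star)$ to the exact $p$-value $\Phi(-z)$ is $\exp[O\{pn^{-3/2}(1+|r^\star|)\}]$.

*Remark 3.* Under the null hypothesis, Theorem 4.2 gives $r^2=O_p(1+p/n)$. The remainders in Theorem 3.2 are then $O_p(p/n^{3/2})$. Thus, under Assumption 1, the linear form of $r^\star$ in Tang and Reid (2022) is also asymptotically standard normal whenever $p=o(n^{3/2})$.

## 5. $z$ as a Linear Function of $r$

The shift in $r^\star$ can be large when $p>n$, and the term $P^2/(2n)$ in (4.3) then matters. We avoid this term by expanding about the mode of the distribution of $r$. Take $m=\lceil2/\delta\rceil$ and define
$$
Q_m(w)=Q(w)+\sum_{l=2}^mn^{1-l}F_l(w).
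$$
Since $n^{1-l}p^{l/2}\le p^{1/2}$, Lemma 3.1 gives
$$
|Q_m^{(k)}(w)|\le Cp^{1/2}(1+|w|)^k\qquad(k\ge1). \tag{5.1}
$$
The equation $nw+Q_m'(w)=0$ therefore has a unique root $w_0$ in $[-1,1]$, and $w_0=O(\varepsilon)$. Set
$$
r_0=n^{1/2}w_0,\qquad\sigma=\{1+Q_m''(w_0)/n\}^{-1/2},\qquad r^\dagger=\frac{r-r_0}\sigma .
$$
The location and scale depend on the data only through $v$. They are determined by finitely many derivatives of the log-likelihood along the curve of constrained estimates.

**Theorem 5.1.** *Under Assumptions 1 and 2, for every sample and every $\psi_0$,*
$$
|z-r^\dagger|\le C\frac{p^{1/2}}{n^{3/2}}\,(1+r^{\dagger2}).
$$
*The null distribution function of $r^\dagger$ differs from $\Phi$ by at most $Cp^{1/2}/n^{3/2}$, both conditionally on $v$ and unconditionally.*

*Proof.* The exponent in (4.1) equals $-r^2/2-Q_m+D_m$. Hence the conditional density of $r^\dagger$ is proportional to $\phi\exp(e)$, where, with $w=w_0+\sigma x/n^{1/2}$,
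$$
e'(x)=-\frac\sigma{n^{1/2}}\Big\{Q_m'(w)-Q_m'(w_0)-Q_m''(w_0)(w-w_0)-D_m'(w)\Big\}. \tag{5.2}
$$
Our choice of $m$ gives $\varepsilon^m\le1/n$, so $|D_m'|\le C\varepsilon(1+|w|)$ by (4.2). For $|x|\le n^{1/2}$, apply Taylor's theorem and (5.1) with $k=3$. For $|x|>n^{1/2}$, bound the terms of (5.2) separately. This yields
$$
|e'(x)|\le Cp^{1/2}n^{-3/2}\big\{1+|x|\min(|x|,n^{1/2})\big\}.
$$
Thus $|e'|\le h/2$ for
$$
h(x)=Cp^{1/2}n^{-3/2}(20+x^2)(1+x^2/n)^{-1/2},
$$
with $C$ sufficiently large. This function satisfies $xh'\ge0$, $|h'|\le C\varepsilon$ and $|h''|/h\le1/10+6/n$. Lemma 4.1 completes the proof. ∎

## 6. An Example: Exponential Samples

Let the $p$ coordinates of each observation be independent exponential variables with rates $1-\theta_i$. The parameter of interest is $\psi=a^\top\theta$, where
$$
a_1=2^{-1/2},\qquad a_2=\dots=a_p=\{2(p-1)\}^{-1/2}.
$$
An orthogonal transformation puts the model in the form of §2.1. The data are generated at $\theta=0$, and $\psi_0=0$.

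**Theorem 6.1.** *In this model, let $n,p\to\infty$ with $p\le n^{2-\delta}$.*

1. *If $p/n\to\beta<\infty$, then $r\to N\{-(\beta/2)^{1/2},1\}$ in distribution.*
2. *If $p/n^{3/2}\to\beta<\infty$, put $d_n=p/(12\sqrt2\,n^{3/2})$. For each $x$,*
$$
\Pr(r^\star\le x)=\Phi(x-d_n)+o(d_n).
$$
*In particular, $r^\star\to N\{\beta/(12\sqrt2),1\}$ in distribution.*
3. *With probability tending to one, $v$ is such that*
$$
\inf_{A,B\in\mathbb R}\ \sup_{u:\,|z|\le2}|z-A-Br|\ge c\,p^{1/2}/n^{3/2}.
$$

*Proof.* The fitted means under the null hypothesis are $\mu_i=\bar y_i+ba_i$, where $b$ solves
$$
\sum_ia_i\{1-(\bar y_i+ba_i)^{-1}\}=0 .
$$
We have $\max_i|\bar y_i-1|=o_p(1)$. At $b=0$ the left side has mean $O(\varepsilon)$ and variance $O(1/n)$. With probability tending to one, its derivative exceeds $1/4$ for $|b|\le1/2$. Hence $\max_i|\mu_i-1|=o_p(1)$.

Let $\tilde a$ be the unit vector proportional to $(a_i/\mu_i)$, and put $s_k=\sum_i\tilde a_i^k$. In probability,
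$$
s_1/(p/2)^{1/2}\to1,\qquad s_3\to2^{-3/2},\qquad s_4\to1/4 .
$$
We argue conditionally, along sequences of $v$ for which these limits hold.

Parametrize the line of fixed $v$ by the means $\mu_i(1+\tilde a_i\zeta)$. Then
$$
J=\sum_i\{\tilde a_i\zeta-\log(1+\tilde a_i\zeta)\},\qquad F_1=s_1\zeta-J+\text{const}.
$$
Inverting $w^2=2J$ gives
$$
\zeta=w+\frac{s_3}3w^2+\Big(\frac{5s_3^2}{18}-\frac{s_4}4\Big)w^3+\cdots .
$$
By (3.1) and Lemma 3.1, whenever $w\to0$,
$$
P(w)\sim s_1,\qquad P'(w)\sim s_1s_3/3,\qquad Q'''(w)\sim-s_1/6 . \tag{6.1}
$$
The gamma density is proportional to its saddlepoint approximation, so $D_1$ is constant. Each $F_l$ with $l\ge2$ is also constant, by scale invariance.

For (2), bounded values of $r^\star$ correspond to $w\to0$. Equations (4.3) and (6.1) then give
$$
e'(x)\sim s_1^2s_3/(3n^{3/2})\sim d_n ,
$$
locally uniformly in $x$. Globally, $|e'(x)|\le Cd_n(1+|x|/n^{1/2})$. Dominated convergence gives the stated expansion conditionally on $v$. The uniform bound in Theorem 4.2 allows us to average it over $v$.

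Part (1) follows from (2), (6.1) and $r=r^\star-n^{-1/2}P$.

For (3), put $b_n=-s_1/(6n^{3/2})$. Equations (5.2) and (6.1) give $\{e(x)-e(0)\}/b_n\to-x^3/6$. By dominated convergence, using the bound on $e'$ in §5,
$$
\Pr(r^\dagger\le x\mid v)=\Phi(x)+b_n(x^2+2)\phi(x)/6+o(|b_n|).
$$
The second difference of $z$ at $r^\dagger=-1,0,1$ is therefore asymptotic to $b_n/3$. That of $A+Br$ is zero, which proves the claim. ∎

## 7. Additional Proof Details

Lemma 2.1 and Theorem 2.2 are invariant under exponential tilting and invertible affine transformations. It suffices to prove them at $x=0$ for every isotropic log-concave $f$. In this section $X,X_1,X_2,\dots$ are independent with such a density, and $S_k=X_1+\dots+X_k$. Expectations and norms refer to this distribution unless indicated otherwise.

### 7.1. Order of the Derivatives of $F_l$

We use the cumulant bound of Bizeul, Klartag and Lehec (2026): at $\theta=0$,
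$$
\|K_{k+1}[a,\cdot,\dots,\cdot]\|_F\le C|a|. \tag{7.1}
$$
It can be recovered from (F2) as follows. Write $e^{\theta^\top x-K(\theta)}=\sum_kA_k(x)[\theta^{\otimes k}]/k!$, with $A_k(x)$ symmetric. For a symmetric tensor $T$ of order $k\ge1$,
$$
EA_k(X)[T]=0,\qquad \partial_aA_k[T]=kA_{k-1}[T(a,\cdot)].
$$
Induction gives $\|A_k(X)[T]\|_2\le C_P^{k/2}k!\,\|T\|_F$. Since $K_{k+1}[a,T]=E\{a^\top X\,A_k(X)[T]\}$, (7.1) follows.

*Proof of Lemma 2.1.* By Wick's formula, the expectation in (2.1) is a sum over multigraphs, with a cumulant tensor at each vertex and $\Sigma^{-1}$ on each edge. Taking the logarithm retains only the connected graphs; compare Shun and McCullagh (1995). Thus, for $l\ge2$, $F_l$ is a fixed finite linear combination of connected graphs with
$$
\#\text{edges}-\#\text{vertices}+1=l .
$$

Differentiation in direction $a$ attaches an external leg $\Sigma^{-1}a$. The leg is attached either to an existing vertex, or to a new cubic vertex inserted in an edge or leg. Both operations preserve connectedness and the number $l$. The same description applies to derivatives of $F_1$, with $l=1$, and to derivatives of $F_0$ of order at least three, with $l=0$. The remaining case is $\nabla^2F_0=\Sigma^{-1}$.

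Evaluate such a graph at $x=0$, where $\Sigma=I$. Choose a spanning tree rooted at the vertex carrying $a_1$. By (7.1), each cumulant tensor is a bounded linear map from $\mathbb R^p$ to a tensor power of $\mathbb R^p$. Applying these maps successively down the tree gives a tensor of Frobenius norm at most $C|a_1|$.

The free indices of this tensor belong to the $l$ edges outside the tree and to the other legs. The value of the graph is its inner product with $I^{\otimes l}\otimes a_2\otimes\dots\otimes a_k$, whose norm is $p^{l/2}|a_2|\cdots|a_k|$. ∎

We also need the stability of the covariance under small tilts:
$$
|\theta|\le c\quad\Longrightarrow\quad\theta\in\Theta\ \text{ and }\ \|\Sigma_\theta^{-1}-I\|_F\le1/8 . \tag{7.2}
$$
Indeed, (7.1) applied to the standardized tilts gives $\|d\Sigma_{s\theta}/ds\|_F\le C|\theta|$ as long as $\Sigma_{s\theta}\le2I$. Integrate over $0\le s\le1$. The segment cannot leave the open set $\Theta$, since $K$ is lower semicontinuous and remains bounded along it.

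### 7.2. Gaussian Smoothing and a Recursion for the Score

Put
$$
k_*=\lceil\log^2n\rceil,\qquad R=p^{1/2}\log^3n .
$$
Assumption 2 gives $k_*^{1/2}R/n\to0$. A quantity is called *negligible* if it is $O(n^{-A})$ for every fixed $A$. By (F1), $\Pr(|S_k|>R)$ is negligible for $k\le k_*$.

For $n/2\le N\le n$, let $e^{-W_{N,\Gamma}}$ be the density of $S_N+Z$, where $Z\sim N(0,\Gamma)$ is independent of the $X_i$. Write $W_N=W_{N,0}$. These functions are convex. Theorem 2.2 is equivalent to
$$
\partial_aW_n(0)=\sum_{l=1}^mn^{-l}\partial_aF_l(0)+O(\varepsilon^{m+1})\qquad(|a|=1), \tag{7.3}
$$
because local Lipschitz continuity follows from convexity.

If $\Gamma\ge\alpha I$ with $\alpha\ge0$, and $|s|\le3R$, there is a $\theta$ such that
$$
N\nabla K(\theta)+\Gamma\theta=s,\qquad|\theta|\le C|s|/(n+\alpha). \tag{7.4}
$$
To see this, minimize $NK(\theta)+\theta^\top\Gamma\theta/2-\theta^\top s$. By (7.2), its Hessian is at least $c(n+\alpha)I$ on a ball of fixed radius.

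Our first lemma shows that sufficiently small noise can be added or removed.

**Lemma 7.1.** *Let $\Gamma=n^{-4m-10}I$ and $|s|\le2R$. Let $\Psi$ be a $C$-Lipschitz vector field on the ball of radius $n^{-m-1}$ about $s$. Suppose that one of $W_N$ and $W_{N,\Gamma}$ satisfies $|\partial_aW-a^\top\Psi|\le d$ on this ball, for all unit vectors $a$. Then the other satisfies the same bound at $s$, with $d$ replaced by $d+Cn^{-m-1}$.*

*Proof.* For $|s'|\le3R$, use (7.4) to tilt $S_N$ to have mean $s'$. By (F4) and (7.2),
$$
|W_N(s'+y)-W_N(s')|\le Cp|y|\qquad(|y|\le1).
$$
Convexity extends the lower bound $-Cp|y|$ on the increment to all $y$. Integrating against the law of $Z$ gives
$$
|W_{N,\Gamma}(s')-W_N(s')|\le Cp^{3/2}n^{-2m-5}\le Cn^{-2m-2}.
$$
Difference quotients with step $n^{-m-1}$ now show, for either ordering $W,W'$ of the two convex functions, that
$$
\partial_aW'(s)\le\partial_aW(s+n^{-m-1}a)+Cn^{-m-1}.
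$$
The lower bound follows from $\partial_aW'\ge-\partial_{-a}W'$. ∎

For $\Gamma>0$, let $\nu$ be the conditional law of $(X_1,\dots,X_N)$ given $S_N+Z=s$. Relative to the product law, its density is proportional to
$$
\exp\{-(s-S_N)^\top\Gamma^{-1}(s-S_N)/2\}. \tag{7.5}
$$
With $\xi=\Gamma^{-1}(s-S_N)$, differentiation gives
$$
\nabla W_{N,\Gamma}(s)=E_\nu\xi,\qquad 0\le\nabla^2W_{N,\Gamma}(s)=\Gamma^{-1}-\operatorname{cov}_\nu\xi. \tag{7.6}
$$
Relative to the product law, the density of $(X_1,\dots,X_k)$ under $\nu$ is
$$
g_k=\frac{e^{-G(S_k)}}{Ee^{-G(S_k)}},\qquad G(y)=W_{N-k,\Gamma}(s-y).
$$
Ratios of this form underlie the conditional limit theorems of Diaconis and Freedman (1988).

**Lemma 7.2.** *Let $k\le k_*$, and suppose that $|\nabla G|\le CR/n$ on $\{|y|\le R\}$. Let $\tilde G$ be the supremum of the tangent planes of $G$ at points of this ball, and put $H=\tilde G(S_k)-E\tilde G(S_k)$. For each fixed $d$, we have $\|e^{|H|}\|_d\to1$, and $\|g_k-e^{-H}/Ee^{-H}\|_d$ is negligible. In particular, $\|g_k\|_8\le2$ for large $n$.*

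*Proof.* The function $\tilde G$ is $CR/n$-Lipschitz. By (F2), $\|H\|_d\le Cdk^{1/2}R/n$ for all $d\ge2$, with $C$ independent of $d$. Summing the exponential series proves the first claim. Also $\tilde G\le G$, with equality on the ball, so
$$
0\le e^{-H}-\exp\{E\tilde G(S_k)-G(S_k)\}\le e^{-H}1_{\{|S_k|>R\}}.
$$
The right side is negligible in $L^d$. Normalizing gives the result. ∎

The next lemma goes in the other direction, from bounds on $g_k$ to bounds on $\nabla W$. It uses a Stein kernel, constructed as in Courtade, Fathi and Pananjady (2019). By (F2) and the Riesz representation theorem, there is a matrix field $\tau$ such that
$$
E\{a^\top X\,\varphi(X)\}=E\{\nabla\varphi(X)^\top\tau(X)a\},\qquad E|\tau(X)a|^2\le C_P|a|^2, \tag{7.7}
$$
for all $a$ and all smooth Lipschitz $\varphi$. Linear $\varphi$ give $E\tau(X)=I$.

Put $\eta=1/C_P$ and $T_k=\{(N-k)I+\Gamma\}^{-1}$. Define $M_0=I$ and
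$$
M_{k+1}=\big[(1-\eta)I-\eta(N-k)\{\tau(X_{k+1})-I\}T_k\big]M_k .
$$

**Lemma 7.3.** *For $k\le k_*$ we have $\|M_ka\|_2\le(1-\eta)^{k/2}|a|$, and*
$$
\nabla W_{N,\Gamma}(s)=\eta\sum_{k<k_*}E\{g_kM_k^\top T_k(s-S_k)\}+E_\nu(M_{k_*}^\top\xi). \tag{7.8}
$$
*Suppose also that $\|g_{k_*}\|_4\le C_1$, that $|s|\le R$, and that $\Gamma\ge\alpha I/2$ with $n^{-A}\le\alpha\le n^4$ for a fixed $A$. Then the last term is negligible, and for large $n$,*
$$
|\nabla W_{N,\Gamma}(s)|\le C_2\frac{|s|+p^{1/2}}{n+\alpha},
$$
*where $C_2$ depends only on $C_1$.*

*Proof.* Under the product law, $\tau(X_{k+1})-I$ is centred and independent of $M_k$. Since $\|(N-k)T_k\|\le1$,
$$
\|M_{k+1}a\|_2^2\le\{(1-\eta)^2+\eta^2(C_P-1)\}\|M_ka\|_2^2=(1-\eta)\|M_ka\|_2^2 .
$$

Let $b$ be a square-integrable vector depending only on $X_1,\dots,X_k$. For $i>k$, apply (7.7) in the variable $X_i$, taking $\varphi$ to be the weight (7.5). This gives
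$$
E_\nu(X_i^\top b)=E_\nu\{\xi^\top\tau(X_i)b\}.
$$
Sum over $i>k$, and use exchangeability and $S_N=s-\Gamma\xi$:
$$
E_\nu\{(s-S_k)^\top b\}=E_\nu\big[\xi^\top\{(N-k)\tau(X_{k+1})+\Gamma\}b\big].
$$
For $b=T_kM_ka$, the right side is $\eta^{-1}E_\nu\{\xi^\top(M_k-M_{k+1})a\}$. Summing over $k$ proves (7.8).

By conditional Jensen's inequality, $\|g_k\|_4\le C_1$ for all $k\le k_*$. Hölder's inequality and (F1) bound the $k$th term of the sum by
$$
CC_1(1-\eta)^{k/2}\{|s|+(kp)^{1/2}\}/(n+\alpha).
$$
For a unit vector $a$,
$$
|E_\nu(\xi^\top M_{k_*}a)|\le(E_\nu|M_{k_*}a|^{3/2})^{2/3}(E_\nu|\xi|^3)^{1/3}.
$$
The first factor is at most $C_1^{2/3}(1-\eta)^{k_*/2}$, which is negligible. By (7.6) and (F1), the second is at most $|\nabla W_{N,\Gamma}(s)|+C(p/\alpha)^{1/2}$. The resulting multiple of $|\nabla W_{N,\Gamma}(s)|$ can be absorbed on the left side of (7.8). Both remaining claims follow. ∎

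### 7.3. Proof of Theorem 2.2 for $m=0$

Each of Lemmas 7.2 and 7.3 supplies the hypothesis of the other. We obtain a starting point by adding very large noise, which we then reduce gradually, using $k_*$ further summands at each step.

Let $\mathcal C(\alpha)$ be the set of symmetric matrices $\Gamma$ with $\|(\alpha I-\Gamma)_+\|_F\le\alpha/8$. For an absolute constant $C_*\ge2$ chosen below, consider the following statement.

> $\mathcal H(N_0,\alpha)$: for every isotropic log-concave $f$ on $\mathbb R^p$, every $N_0\le N\le n$ and every $\Gamma\in\mathcal C(\alpha)$, we have $|\nabla W_{N,\Gamma}(0)|\le C_*p^{1/2}/(n+\alpha)$.

**Initial step.** Take $\alpha=n^4$, and put $L=S_N^\top\Gamma^{-1}S_N/2$. Then $\|L\|_2\le Cnp/\alpha\le C/n$. For a unit vector $a$, at $s=0$,
$$
|E_\nu a^\top S_N|=\frac{|E\{a^\top S_N(e^{-L}-1)\}|}{Ee^{-L}}\le Cn^{-1/2}.
$$
By (7.6), $\mathcal H(\lceil n/2\rceil,n^4)$ holds.

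**Induction step.** Let $n^{-10}\le\alpha\le n^4$ and $N_0\ge n/2$. We show that $\mathcal H(N_0,\alpha)$ implies $\mathcal H(N_0+k_*,\alpha')$, where
$$
\alpha'=\alpha\{1-1/(8p^{1/2})\}.
$$

*(a) Moving away from the mean.* Let $\Gamma\ge\alpha I$, $N\ge N_0$ and $|s|\le2R$. Tilt $S_N+Z$ by the $\theta$ in (7.4), then centre and standardize the summands. This gives
$$
\nabla W_{N,\Gamma}(s)=\theta+\Sigma_\theta^{-1/2}\nabla W^\theta(0),
$$
where $W^\theta$ corresponds to the standardized tilt of $f$ and to the noise covariance
$$
\Sigma_\theta^{-1/2}\Gamma\Sigma_\theta^{-1/2}\ge\alpha\Sigma_\theta^{-1}.
$$
By (7.2) and monotonicity of eigenvalues, this covariance lies in $\mathcal C(\alpha)$. Hence
$$
|\nabla W_{N,\Gamma}(s)|\le C(|s|+C_*p^{1/2})/(n+\alpha). \tag{7.9}
$$

*(b) A comparison with larger noise.* Now let $\Gamma\in\mathcal C(\alpha')$ and $N\ge N_0+k_*$. Put
$$
\Delta=(\alpha I-\Gamma)_+,\qquad\Gamma'=\Gamma+\Delta\ge\alpha I .
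$$
Then $\|\Delta\|_F\le\alpha'/8+(\alpha-\alpha')p^{1/2}\le\alpha/4$, and $\Gamma\ge3\alpha I/4$.

By (7.6), the map $s\mapsto\Delta\nabla W_{N,\Gamma'}(s)$ is a contraction with constant $1/4$. By the induction hypothesis, its fixed point $s'$ satisfies $|s'|\le C_*p^{1/2}\le R$.

Let $\nu$ be the conditional law for $(\Gamma,0)$, and $\nu'$ that for $(\Gamma',s')$. Apply (7.9) with $N-k_*$ summands and noise $\Gamma'$. Lemma 7.2 then shows that the marginal density under $\nu'$ satisfies $\|g'_{k_*}\|_8\le2$.

*(c) Changing the noise.* By (7.6) and the choice of $s'$,
$$
E_{\nu'}S_N=s'-\Gamma'\nabla W_{N,\Gamma'}(s')=-\Gamma\nabla W_{N,\Gamma'}(s').
$$
The difference of the two quadratic exponents (7.5) therefore has zero gradient at $E_{\nu'}S_N$. Put $Y=\Gamma'^{-1/2}(S_N-E_{\nu'}S_N)$. Since $\Delta$ commutes with $\Gamma$,
$$
\frac{d\nu}{d\nu'}\propto e^{-L},\qquad L=\tfrac12Y^\top BY,\qquad B=\Delta\Gamma^{-1}\ge0,\qquad\|B\|_F\le\tfrac13 .
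$$
For $\beta\ge0$, let a subscript $\beta$ refer to the law proportional to $e^{-\beta L}\nu'$. Under this law (F3) applies to $Y$, and gives
$$
\operatorname{var}_\beta L\le\frac{1+|E_\beta Y|^2}9,\qquad
\Big|\frac d{d\beta}E_\beta Y\Big|=|\operatorname{cov}_\beta(Y,L)|\le(\operatorname{var}_\beta L)^{1/2}.
$$
As $E_0Y=0$, Gronwall's inequality bounds $\operatorname{var}_\beta L$ by an absolute constant for $0\le\beta\le8$. This variance is the second derivative of $\log E_{\nu'}e^{-\beta L}$. Consequently $E_{\nu'}(d\nu/d\nu')^8$ is bounded by an absolute constant.

Conditional Jensen's inequality and the Cauchy–Schwarz inequality now give
$$
Eg_{k_*}^4\le\{E(g'_{k_*})^7\}^{1/2}\{E_{\nu'}(d\nu/d\nu')^8\}^{1/2}\le C_1^4 ,
$$
where $C_1$ is absolute and, in particular, does not depend on $C_*$. Lemma 7.3 yields
$$
|\nabla W_{N,\Gamma}(0)|\le C_2p^{1/2}/(n+\alpha').
$$
Choosing $C_*=\max(2,C_2)$ completes the induction step.

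**Conclusion.** Reducing $\alpha$ from $n^4$ to below $n^{-10}$ takes $O(p^{1/2}\log n)$ steps. These increase $N_0$ by $O(p^{1/2}\log^3n)=o(n)$. Hence (7.9) holds with $N=n$ and $\Gamma=n^{-10}I$. Lemma 7.1, with $\Psi=0$, gives (7.3) for $m=0$.

### 7.4. Proof of Theorem 2.2 for $m\ge1$

Assume the theorem at order $m-1$, for every $\delta$. It then applies with sample size $N=n-k$ for $k\le k_*$, after replacing $\delta$ by $\delta/2$. Take $\Gamma=n^{-4m-10}I$ and $|s|\le n^{-m-1}$. We expand (7.8), with $n$ summands, in powers of $1/n$.

**Expansion of $G$.** By the induction hypothesis, Lemma 2.1 and Lemma 7.1,
$$
\nabla G(y)=-\sum_{l=0}^{m-1}N^{-l}\nabla F_l(-y/N)+O(\varepsilon^m)\qquad(|y|\le R).
$$
Here the norms $|\cdot|_{-y/N}$ and $|\cdot|$ are comparable, by (7.2) and (7.4). Expand each term about zero, using Lemma 2.1 and $\nabla F_0(0)=0$. We obtain
$$
\nabla G(y)=\sum_{i=1}^{m-1}N^{-i}\nabla\Pi_i(y)+O\big\{n^{-m}(|y|+p^{1/2})^m\big\}, \tag{7.10}
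$$
where
$$
\Pi_i(y)=\sum_{l=0}^i\frac{\nabla^{i-l+1}F_l(0)[(-y)^{\otimes(i-l+1)}]}{(i-l+1)!},\qquad|\nabla\Pi_i(y)|\le C(|y|+p^{1/2})^i .
$$
In particular, Lemma 7.2 applies, and the last term of (7.8) is negligible.

**Expansion of $g_k$.** Call a random variable *expandable* if, in each fixed $L^d$, it equals
$$
\sum_{i=0}^{m-1}n^{-i}U_{k,i}+O(k^C\varepsilon^m),\qquad\|U_{k,i}\|_d\le Ck^Cp^{i/2},
$$
uniformly for $1\le k\le k_*$. The $U_{k,i}$ are required to be defined for all $k\ge1$ and not to depend on $n$ or $s$. Sums, products and expectations of expandable variables are expandable. So is $n/(n-k)$, because $1/n\le\varepsilon$.

Apply (F2), under the law of $S_k$, to each $\Pi_i$ and to $\tilde G-\sum_iN^{-i}\Pi_i$. On $\{|S_k|\le R\}$ we use (7.10). The complement contributes negligibly, since the gradients grow at most polynomially. Thus
$$
H=\sum_{i=1}^{m-1}N^{-i}\{\Pi_i(S_k)-E\Pi_i(S_k)\}+O(k^C\varepsilon^m)
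$$
is expandable, with constant term zero.

The remainder after $m$ terms of the exponential series is at most $|H|^me^{|H|}$, so $e^{-H}$ is expandable by Lemma 7.2. Since $1\le Ee^{-H}=1+O(k^C\varepsilon)$, its reciprocal is expandable as well. Another application of Lemma 7.2 shows that $g_k$ is expandable.

**Expansion of the score.** Put
$$
M_k^0=\{I-\eta\tau(X_k)\}\cdots\{I-\eta\tau(X_1)\},
$$
which does not depend on $n$. As in Lemma 7.3, $\|M_k^0a\|_2\le(1-\eta)^{k/2}|a|$. Replacing one factor at a time gives
$$
\|(M_k-M_k^0)a\|_2\le Ckn^{-4m-10}|a|.
$$
Equation (7.8) therefore becomes, for a unit vector $a$,
$$
a^\top\nabla W_{n,\Gamma}(s)=-\frac\eta n\sum_{1\le k<k_*}E\Big(\frac n{n-k}\,g_k\,S_k^\top M_k^0a\Big)+O(n^{-m-1}).
$$
Insert the expansion of $ng_k/(n-k)$. By Hölder's inequality,
$$
\|S_k^\top M_k^0a\|_{4/3}\le C(kp)^{1/2}(1-\eta)^{k/2}.
$$
The powers of $k$ are therefore summable, and each sum defining a coefficient can be extended to all $k\ge1$ with negligible error. After removing the noise by Lemma 7.1, we obtain
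$$
\partial_aW_n(0)=\sum_{i=1}^mn^{-i}a^\top c_i+O(\varepsilon^{m+1}), \tag{7.11}
$$
where the vectors $c_i$ depend on $f$ but not on $n$.

**Identification of the coefficients.** Fix $f$ and $p$, and let $n\to\infty$. By (2.2) at order $2m+1$, the convex function $n^{-1}W_n(nx)$ equals
$$
\text{const}+\sum_{l=0}^{2m+1}n^{-l}F_l(x)+O_f(n^{-2m-2})
$$
near $x=0$. Difference quotients with step $n^{-m-1}$ give
$$
\partial_aW_n(0)=\sum_{l=1}^mn^{-l}\partial_aF_l(0)+O_f(n^{-m-1}).
$$
Uniqueness of asymptotic expansions implies $c_i=\nabla F_i(0)$. The remainder in (7.11) is uniform in $f$ and $p$, so (7.3) holds. This proves Theorem 2.2. ∎
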